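\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\title{A Short Proof of Event-Triggered Global Consensus for Saturated Single Integrators over Digraphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-integrator agents with saturated inputs on a fixed digraph that has a directed spanning tree. Yi, Yang, Wu and Johansson showed that these agents reach consensus from every initial state, without Zeno behavior, if each one broadcasts its state when its sampling error reaches an exponentially decaying threshold. We give a short, self-contained proof of their theorem under the same hypotheses. We add to each difference of two states a small offset, determined by the distances of the two agents from the root. Above a level that can be made arbitrarily small, the largest offset difference decreases at a fixed positive rate as soon as the sampling errors are small. The proof needs no spectral theory, no decomposition of the graph, no invariance principle and no earlier consensus theorem.
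\end{abstract}

\section{INTRODUCTION}

In the standard consensus protocol, each agent moves toward a weighted average of its neighbors \citep{olfati}. On a fixed digraph with a directed spanning tree, the agents then agree asymptotically. Two practical constraints complicate the analysis: actuators saturate, and agents cannot communicate continuously.

Saturation has been studied by several methods. \citet{li} prove consensus for the saturated protocol on digraphs with a spanning tree. \citet{wei} treat sign-preserving nonlinearities, using the largest and smallest states as Lyapunov functions. \citet{xu} treat monotone actuator maps on bidirectional graphs, using an integral Lyapunov function and LaSalle's principle. Continuous communication can be replaced by event-triggered broadcasts, for which \citet{seyboth} use thresholds that decay with time.

\citet{yi} combine the two constraints. Their main result (Theorem~4 there) gives global consensus and excludes Zeno behavior on every digraph with a spanning tree. For a strongly connected graph, they weight an integral Lyapunov function by a Perron vector, add states for the thresholds, and apply LaSalle's principle. A second, quadratic function then yields an exponential rate. That rate is fed into further Lyapunov functions, one strongly connected component at a time.

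One can also regard the sampling error as a disturbance and appeal to a robustness theorem. \citet{shi} do so for unsaturated agents. To use their theorem, or that of \citet{moreau}, in the presence of saturation, one would first bound the trajectory and then rewrite the saturation as a time-varying gain. The main work then lies in the cited theorem, whose proof carries a bound through the network over successive time intervals. The closest robustness result is that of \citet[Proposition~5]{hansson}: given a spanning tree, the saturated protocol is input-to-state stable for small disturbances. Theorem~\ref{thm:robust} below is in substance a consequence of it, and we do not claim that statement as new.

The contribution of this paper is a proof. We derive the theorem of \citet{yi} from one pointwise inequality (Lemma~\ref{lem:pair}) and one integration. The same argument covers continuous and event-triggered communication, and it covers all digraphs with a spanning tree at once. It needs neither a bound on the trajectory nor a separate analysis of the saturated and unsaturated phases.

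The ingredients have clear precedents. The spread $\max_i x_i-\min_i x_i$ is a classical Lyapunov function \citep[see, e.g.,][]{moreau}. Factors that shrink geometrically along paths from a root occur in the estimates of \citet{shi}. Maximizing a penalized difference over pairs of points is the doubling of variables used for viscosity solutions \citep{ishii}. We have not seen them combined into the function (\ref{eq:V}) below. The exclusion of Zeno behavior was already short in \citet{yi}, and we use their argument.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:cons} proves consensus under vanishing disturbances, and Section~\ref{sec:event} deduces the event-triggered theorem. Section~\ref{sec:ex} gives an example and Section~\ref{sec:end} concludes. The appendix derives an exponential rate, which the theorems do not use.

\medskip
\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm and $\mathcal I=\{1,\dots,n\}$. We take $n\ge2$, since a single agent neither moves nor triggers again.

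\section{PRELIMINARIES}\label{sec:pre}

\subsection{Digraphs and Depth Weights}

Let $\mathcal G$ be a fixed digraph on $\mathcal I$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. There is a link from agent $j$ to agent $i$ exactly when $a_{ij}>0$.

\begin{definition}
The digraph $\mathcal G$ has a \emph{directed spanning tree} if some agent $r$, called a root, reaches every other agent by a directed path.
\end{definition}

For such a graph, fix a root $r$, and let $\ell_i$ be the length of a shortest directed path from $r$ to $i$. Each $i\ne r$ has a \emph{parent}, that is, an agent $k$ with $a_{ik}>0$ and $\ell_k=\ell_i-1$. Let $a$ be the smallest positive weight and $d=\max_i\sum_k a_{ik}$ the largest in-degree. Put
\[
\theta=\frac{a}{3d}\le\frac13,\qquad w_i=\theta^{\ell_i}\in[\theta^n,1],\qquad c=d\,\theta^{2n}.
\]
Keeping only the term of a parent, we get
\begin{equation}\label{eq:w}
\sum_{k}a_{ik}\frac{w_k}{w_i}\ \ge\ \frac a\theta=3d\qquad\text{for all } i\ne r.
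\end{equation}
Connectivity enters the proof only through this inequality.

\subsection{Agents with Input Saturation}

Fix $h>0$. Let $\sat_h(s)=\max\{-h,\min\{s,h\}\}$, applied to vectors componentwise. This function is odd, nondecreasing and $1$-Lipschitz, and it is the identity on $[-h,h]$. Agent $i$ has state $x_i\in\mathbb R^p$. With continuous communication, it obeys $\dot x_i=\sat_h(u_i)$, where
\begin{equation}\label{eq:u}
u_i=\sum_{k}a_{ik}(x_k-x_i).
\end{equation}
In terms of the graph Laplacian $L$, this is $u_i=-\sum_kL_{ik}x_k$.

\begin{definition}
\emph{Global consensus} holds if, for every initial state, $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j\in\mathcal I$.
\end{definition}

\section{GLOBAL CONSENSUS UNDER INPUT SATURATION}\label{sec:cons}

For scalar states $x=(x_1,\dots,x_n)\in\mathbb R^n$ and $\varepsilon>0$, define
\begin{equation}\label{eq:V}
V_\varepsilon(x)=\max_{i,j\in\mathcal I}\,\{x_i-x_j+\varepsilon w_iw_j\}.
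\end{equation}
Clearly $|x_i-x_j|\le V_\varepsilon(x)$ for all $i,j$.

\begin{lemma}\label{lem:pair}
Let $\mathcal G$ have a directed spanning tree, let $0<\varepsilon\le h/(2d)$, and suppose $V_\varepsilon(x)>\varepsilon$. Then every pair $(i,j)$ attaining the maximum in (\ref{eq:V}) satisfies
\[
\sat_h(u_i)-\sat_h(u_j)\le-c\varepsilon .
\]
\end{lemma}

\begin{proof}
Pairs with $i=j$ have value at most $\varepsilon$. So $i\ne j$, and one of the two is not the root $r$. Replacing $(x,i,j)$ by $(-x,j,i)$ changes neither the hypothesis nor the conclusion, so we may assume $i\ne r$.

Let $\mu=\varepsilon w_iw_j$. Comparing the pair $(i,j)$ with $(k,j)$ and with $(i,k)$ gives, for every $k$,
\[
x_k-x_i\le\mu\Big(1-\frac{w_k}{w_i}\Big),\qquad x_k-x_j\ge-\mu .
\]
Multiply these by $a_{ik}$ and $a_{jk}$ respectively, and sum over $k$. By (\ref{eq:w}),
\[
u_i\le\mu(d-3d)=-2d\mu,\qquad u_j\ge-d\mu .
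\]
Both bounds lie in $[-h,0]$, so they also hold for $\sat_h(u_i)$ and $\sat_h(u_j)$. Hence the difference is at most $-d\mu\le-c\varepsilon$.
\end{proof}

The margin $c\varepsilon$ does not depend on $x$, so it absorbs any sufficiently small disturbance.

\begin{theorem}\label{thm:robust}
Let $\mathcal G$ have a directed spanning tree. Let $x_i:[0,\infty)\to\mathbb R^p$, $i\in\mathcal I$, be locally absolutely continuous and satisfy
\begin{equation}\label{eq:dist}
\dot x_i(t)=\sat_h(u_i(t))+f_i(t)
\end{equation}
almost everywhere, with $u_i$ as in (\ref{eq:u}) and $f_i(t)\to0$ as $t\to\infty$. Then $x_i(t)-x_j(t)\to0$ for all $i,j\in\mathcal I$.
\end{theorem}

\begin{proof}
Each coordinate satisfies an equation of the same form, so we may take $p=1$. Fix $0<\varepsilon\le h/(2d)$, and choose $T$ such that $|f_i(t)|\le c\varepsilon/4$ for all $i$ and all $t\ge T$.

The function $V(t)=V_\varepsilon(x(t))$ is locally absolutely continuous, being a maximum of finitely many such functions. So at almost every $t>T$, it is differentiable and (\ref{eq:dist}) holds. Let $(i,j)$ be a maximizing pair at such a time. Then $V-(x_i-x_j)$ has a minimum at $t$, so $\dot V(t)=\dot x_i(t)-\dot x_j(t)$. By Lemma~\ref{lem:pair},
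\[
\dot V(t)\le-c\varepsilon+\frac{c\varepsilon}{2}=-\frac{c\varepsilon}{2}\qquad\text{for almost every $t>T$ with $V(t)>\varepsilon$.}
\]
Thus, after time $T$, the function $V$ falls at least at this rate while it exceeds $\varepsilon$, and it cannot rise from the level $\varepsilon$. That is,
\begin{equation}\label{eq:decay}
V(t)\le\max\Big\{\varepsilon,\ V(T)-\frac{c\varepsilon}{2}(t-T)\Big\},\qquad t\ge T.
\end{equation}
Hence $\max_{i,j}|x_i(t)-x_j(t)|\le\varepsilon$ for all large $t$. Since $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{remark}
The case $f_i\equiv0$ gives Theorems~1 and~2 of \citet{yi}, which concern continuous communication.
\end{remark}

\section{EVENT-TRIGGERED CONTROL UNDER INPUT SATURATION}\label{sec:event}

Now agent $i$ broadcasts only at its triggering times $0=t^i_1<t^i_2<\cdots$. For $t\in[t^i_k,t^i_{k+1})$, write $\hat x_i(t)=x_i(t^i_k)$ and $e_i(t)=\hat x_i(t)-x_i(t)$. The closed loop of \citet{yi} is
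\begin{equation}\label{eq:sys}
\dot x_i(t)=\sat_h(\hat u_i(t)),\qquad \hat u_i(t)=\sum_ja_{ij}\big(\hat x_j(t)-\hat x_i(t)\big),
\end{equation}
with the triggering rule
\begin{equation}\label{eq:trig}
t^i_{k+1}=\sup\big\{s\ge t^i_k:\ \|x_i(t^i_k)-x_i(t)\|^2\le\alpha_ie^{-\beta_it}\ \text{ for all } t\in[t^i_k,s]\big\}.
\end{equation}
As usual, the trajectory is built event by event: all inputs are held until some agent is about to violate its inequality, and that agent then triggers. If the supremum is infinite, the agent never triggers again. \emph{Zeno behavior} is the occurrence of infinitely many events in a bounded time interval.

The following is Theorem~4 of \citet{yi}. It contains their Theorem~3, the strongly connected case.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ have a directed spanning tree, and let $\alpha_i>0$ and $\beta_i>0$, $i\in\mathcal I$, be arbitrary. Then the system (\ref{eq:sys})--(\ref{eq:trig}) (i) has no Zeno behavior, and (ii) achieves global consensus.
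\end{theorem}

\begin{proof}
(i) If $t^i_{k+1}$ is finite, then by continuity the inequality in (\ref{eq:trig}) is an equality at $t=t^i_{k+1}$. Since $\|\dot x_i\|\le h\sqrt p$, for every $T>0$ we obtain
\[
t^i_{k+1}-t^i_k\ \ge\ \frac{\sqrt{\alpha_i}}{h\sqrt p}\,e^{-\beta_iT/2}\qquad\text{whenever } t^i_{k+1}\le T.
\]
So $[0,T]$ contains only finitely many events. In particular, the trajectory is defined on all of $[0,\infty)$, and it is continuous and piecewise affine.

(ii) The trajectory satisfies (\ref{eq:dist}) with $f_i=\sat_h(\hat u_i)-\sat_h(u_i)$. By the Lipschitz property and (\ref{eq:trig}),
\begin{equation}\label{eq:f}
\|f_i(t)\|\le\|\hat u_i(t)-u_i(t)\|=\Big\|\sum_ja_{ij}\big(e_j(t)-e_i(t)\big)\Big\|\le2d\max_j\sqrt{\alpha_j}\,e^{-\beta_jt/2}.
\end{equation}
This tends to zero, so Theorem~\ref{thm:robust} applies.
\end{proof}

In the course of their proofs, \citet{yi} also show that saturation eventually stops, and they obtain an exponential rate for strongly connected graphs. The estimates above give both facts for every digraph with a spanning tree.

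\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, all states converge exponentially to a common point, and no input is saturated after some finite time. The same holds with continuous communication.
\end{corollary}

The proof applies (\ref{eq:decay}) repeatedly, halving $\varepsilon$ each time; see Appendix~\ref{app}.

\begin{remark}
The proof of Theorem~\ref{thm:main} allows $\alpha_ie^{-\beta_it}$ to be replaced by any positive continuous threshold that tends to zero, however slowly. Part~(i) uses only its positive minimum on $[0,T]$, and part~(ii) uses only its limit. The agents may also have different saturation levels $h_i>0$. In that case, take $\varepsilon\le\min_ih_i/(2d)$ in Section~\ref{sec:cons}, and use $h_i$ in part~(i).
\end{remark}

\section{EXAMPLE}\label{sec:ex}

An exactly solvable case shows what the offset does. Take the path $1\to2\to3$ with unit weights, $h=p=1$, continuous communication, and $x(0)=(0,5,5)$. For $0\le t\le4$,
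\[
x_1(t)=0,\qquad x_2(t)=5-t,\qquad x_3(t)=x_2(t)+1-e^{-t}.
\]
The spread $x_3-x_1$ has derivative zero at $t=0$, because agent~3 agrees with its only neighbor. So the spread itself has no margin with which to absorb a disturbance.

Here $w=(1,\frac13,\frac19)$, and on this time interval $V_{1/2}=\max\{x_2+\frac16,\,x_3+\frac1{18}\}$. The offset first selects agent~2, whose velocity is $-1$. Agent~3 is selected only once it lags behind its parent by $\frac19$, and from then on its velocity is at most $-\frac19$.

\section{CONCLUSION}\label{sec:end}

For saturated single integrators on a fixed digraph with a spanning tree, the offset $\varepsilon w_iw_j$ turns the spread into a function that decreases at a uniform rate above the level $\varepsilon$. Together with the bound on the agents' speed, this proves the event-triggered consensus theorem of \citet{yi} in full. The constant $c$ was chosen for brevity and is exponentially small in $n$, so the argument does not give sharp convergence rates.

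\appendix
\section{Proof of Corollary~\ref{cor:rate}}\label{app}

We work with one coordinate. By (\ref{eq:f}), there are $K,b>0$ with $|f_i(t)|\le Ke^{-bt}$ for all $i$ and $t$. With continuous communication this holds trivially. Set
\[
\varepsilon_m=2^{-m}\frac{h}{2d},\qquad \tau=\max\Big\{\frac2c,\frac{\ln2}{b}\Big\},\qquad T_m=T_0+m\tau,\qquad m=0,1,\dots
\]
By (\ref{eq:decay}), we can choose $T_0$ so large that $V_{\varepsilon_0}(x(T_0))\le2\varepsilon_0$ and $Ke^{-bT_0}\le c\varepsilon_0/4$. Since $e^{-b\tau}\le\frac12$, we then have $|f_i|\le c\varepsilon_m/4$ on $[T_m,\infty)$ for every $m$.

Suppose $V_{\varepsilon_m}(x(T_m))\le2\varepsilon_m$. Since $c\tau/2\ge1$, inequality (\ref{eq:decay}) gives $V_{\varepsilon_m}(x(t))\le\varepsilon_m$ for all $t\ge T_{m+1}$. As $V_\varepsilon$ is nondecreasing in $\varepsilon$, it follows that $V_{\varepsilon_{m+1}}(x(T_{m+1}))\le\varepsilon_m=2\varepsilon_{m+1}$. By induction,
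\[
\max_{i,j}|x_i(t)-x_j(t)|\le\varepsilon_m\qquad\text{for all } m\ge0 \text{ and } t\ge T_{m+1}.
\]
So all differences are $O(e^{-\gamma t})$, where $\gamma=(\ln2)/\tau\le b$.

By (\ref{eq:u}) and (\ref{eq:f}), the inputs $u_i$ and $\hat u_i$ are also $O(e^{-\gamma t})$, so they are eventually unsaturated. Finally, $\dot x_i=O(e^{-\gamma t})$, so each $x_i$ converges at this rate. The limits coincide because the differences tend to zero. \qed

\end{document}
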